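# The Memory Price of Streaming Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming unlearning answers a sequence of deletion requests after the training data have been discarded. It is usually certified one step at a time. We study the memory needed to certify the whole stream, so that the $T$ published models are jointly indistinguishable from $T$ independent retrainings.

For logistic regression and linear SVMs with suitable polylogarithmic dimension, feature range and inverse accuracy, the answer is $\tilde\Theta(T)$ bits. Stepwise certification needs only polylogarithmic memory. The lower bound covers every randomized learner that is accurate on all datasets, with repeated records allowed. It holds for constant $(\epsilon,\delta)$, single-record requests and at most $2T$ training records. Up to logarithmic factors, the retained state is therefore as large as the training set. For the same tasks, $(\epsilon,0)$-certification against adaptive requests that delete at most half of the data takes $\tilde\Theta(\min\{T,\epsilon^{-2}\})$ bits.

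We also prove a dichotomy for every bounded loss on a finite domain, assuming $\delta=0$, unrestricted deletions and sufficiently large training sets. A $B$-bit scheme certifies streams of at most $O(B^5)$ requests, unless the task can be learned, with slightly lower accuracy, from $B$ fixed averages.

## 1 Introduction

Machine unlearning removes selected records from a trained model, with retraining on the remaining records as the standard of success [2, 3]. In practice requests arrive one after another, and the training data may no longer be available. Shen et al. [1] call this *streaming forgetting*. They argue that it is harder than deleting one batch because costs accumulate. Their method, SAFE, replaces the training set by the weights, one gradient and a few class statistics. Other methods keep similarly small summaries [2, 5].

The usual guarantee is stepwise: each published model, taken alone, should look retrained [1, 4]. Under this guarantee one random sketch serves any number of requests fixed in advance. However, the process being imitated is retraining after every request, and an auditor can watch all of it. Independent retrainings make independent errors, while a reused summary repeats the same error. Averaging $T$ releases exposes a repeated error of order $T^{-1/2}$.

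This observation alone gives no memory lower bound. The designer chooses the learner and can try to build the summary's error into it. Known lower bounds for unlearning fix the learner or demand an exact answer [7, 8, 9]. They do not apply when any approximately optimal randomized learner is acceptable.

In this paper we show that no choice of learner avoids the cost. Our contributions are as follows.

- **A linear law.** For logistic and hinge loss with polylogarithmic parameters, whole-stream certification takes $\tilde\Theta(T)$ bits (Theorem 1 and Corollary 1). The lower bound needs only accuracy on every multiset of records. It also applies to exact unlearning under the adaptive definition of Gupta et al. [6].
- **A fresh sample per request.** For a nonconvex task with small excess risk $\alpha$, the memory is $\tilde\Theta(T/\alpha^2)$ once $T$ is at least polylogarithmic in $1/\alpha$ (Theorem 2).
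- **A dichotomy for all bounded losses.** On a finite domain, with $\delta=0$, unrestricted deletions and large training sets, memory grows polynomially in $T$ until it suffices for a summation form of the task (Theorem 3).

The main tool is a linearization lemma. If a small state determines a function of the remaining data to high precision, then a smoothing of that function is nearly constant outside a few linear directions.

## 2 Background and Problem Setup

We first recall certified unlearning and then define its streaming versions.

### 2.1 Background

**Learners.** A task has a finite record domain $\mathcal Z$, a model set $\mathcal W$ and a loss $\ell(w,z)$. As in [4, 6], a dataset is a multiset. We take it to be nonempty, with at most $n$ records, and identify it with its count vector. Let $\mathcal L(D,w)$ be the average loss on $D$. A randomized learner $\mathsf A$ is *$\alpha$-accurate* if, for every dataset $D$,
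$$\mathbb E\,\mathcal L(D,\mathsf A(D))\le \inf_w \mathcal L(D,w)+\alpha .$$

**Indistinguishability.** Write $X\preceq_{\epsilon,\delta}Y$ if $\Pr[X\in S]\le e^\epsilon\Pr[Y\in S]+\delta$ for every event $S$. Our lower bounds use only this direction. Our constructions satisfy both directions.

### 2.2 Streaming Unlearning Setup

A *$B$-bit scheme* comes with a learner $\mathsf A$ of the designer's choice. It reads $D_0$, publishes $w_0$ and keeps a state of $B$ bits. At step $t$ it receives the records $F_t\subseteq D_{t-1}$, updates its state and publishes $w_t$. Here $D_t=D_{t-1}-F_t$.

The scheme has no other access to the data, and any model it reuses counts toward its state. It has unlimited time, private coins and a free read-only random string. That string is independent of the data and hidden from the requesters. A stream is *moderate* if it deletes at most half of $D_0$.

**Definition 1.** On a given class of streams, a scheme has an $(\epsilon,\delta)$ certificate of the following kinds.

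- *Stepwise:* for every fixed stream and every $t$, $w_t\preceq_{\epsilon,\delta}\mathsf A(D_t)$.
- *Adaptive* [6]: for every randomized requester who sees the published models, and every $t$, $w_t\preceq_{\epsilon,\delta}\mathsf A(D_t)$ conditionally on $F_1,\dots,F_t$.
- *Whole-stream:* for every fixed stream, $(w_t)_t\preceq_{\epsilon,\delta}(\mathsf A(D_t))_t$, where the runs of $\mathsf A$ are independent.

A scheme is *strongly certified for $T$ requests* if, on streams of at most $T$ requests, it has either a $(1,\frac14)$ whole-stream certificate or an adaptive certificate with $\epsilon+\delta\le T^{-1/2}$.

**Two tasks.** In $\mathsf{Lin}(d,Q)$, records are $(\mathbf x,y)\in\{0,\dots,Q\}^d\times\{\pm1\}$ and models are $w\in[-1,1]^d$. The loss is $\varphi(y\langle w,\mathbf x\rangle)$, where $\varphi(t)=\ln(1+e^{-t})$ or $\varphi(t)=(1-t)_+$.

In $\mathsf{Par}(d)$, records lie in $\{0,1\}^d\times\{\pm1\}$. The models are the parities and their negations, and the loss is the 0–1 loss.

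**Relationship to seeded retraining.** The whole-stream benchmark uses fresh randomness in each retraining. If it reused one seed and requests were fixed in advance, one sketch would suffice. The adaptive certificate assumes nothing about how retrainings are related, and our lower bounds cover it too.

## 3 The Memory of Streaming Unlearning

Section 3.1 gives the upper bounds, Section 3.2 develops the lower-bound method, and Section 3.3 states the main results. All proofs are in Appendix A.3.

### 3.1 Three Schemes

The upper bounds combine known tools: linear sketches for sampling [11], the exponential mechanism [12], and merge-and-reduce summaries [13].

**Proposition 1.** *Let $2\le|\mathcal W|<\infty$, $\ell\in[0,1]$, $\alpha,\epsilon\in(0,1]$ and $\Lambda=\log_2(2n|\mathcal Z||\mathcal W|/\alpha)$. There are schemes with $\alpha$-accurate learners and:*

1. *a $(0,0)$ stepwise certificate on all streams, using $\alpha^{-2}\Lambda^{O(1)}$ bits;*
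2. *$(0,0)$ whole-stream and adaptive certificates for $T$ requests, using $T\alpha^{-2}\Lambda^{O(1)}$ bits;*
3. *an $(\epsilon,0)$ adaptive certificate on all moderate streams, using $(\alpha\epsilon)^{-2}\Lambda^{O(1)}$ bits.*

The second scheme keeps a separate sketch for each request. We will show that this is nearly optimal for our two tasks.

### 3.2 From Many Releases to Linear Statistics

**Measuring the learner.** Fix two distinct *marker* records $z^+,z^-$. Put $E=\{z^+,z^-\}$ and $m=\lfloor T/4\rfloor$. Let $\bar{\mathsf A}(D)$ draw $j$ uniformly from $\{0,\dots,m-1\}$ and run $\mathsf A(D+jE)$. Deleting markers forces the scheme to reveal this distribution.

**Lemma 1.** *Train a scheme on $D+F+mE$. Suppose its certificate covers the streams that delete $F$ in a fixed way and then delete the markers one by one. Let $\psi:\mathcal W\to[0,1]$ and $p=\mathbb E\,\psi(\bar{\mathsf A}(D))$. From the initial state, the random string and $F$, one can compute $\hat p$ such that, for all $\tau>0$,*
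$$\Pr[|\hat p-p|>\tau]\le 2e^{\epsilon-2m\tau^2}+\delta\quad\text{(whole-stream)},$$
$$\Pr[|\hat p-p|>\tau+e^\epsilon-1+\delta]\le 2e^{-2m\tau^2}\quad\text{(adaptive)}.$$
*For a strongly certified scheme and $T\ge20$, the error is at most $10/\sqrt T$ with probability at least $2/3$.*

**Linearizing the learner.** The number $p$ depends only on the remaining data, but that dependence can be arbitrary. The next lemma extracts linear structure from it. Let $[s]$ denote independent, unbiased random rounding of each coordinate of $s$ to an adjacent integer.

**Lemma 2 (Linearization).** *Let $N\ge1$, $a>0$ and $\tau\in(0,1]$. Put*
$$k=\lceil 10+\log_2(N/\tau)\rceil,\qquad \sigma=4k^2,\qquad r=4k^3 .$$
*Let $\mathcal P$ be a family of functions $\mathbb Z^N\to[0,1]$. Suppose that, with shared randomness, integer vectors $h$ with $\|h\|_\infty\le r$ can be encoded in $B$ bits as follows. For each $p\in\mathcal P$ and each integer vector $s$ with $\|s\|_\infty\le a+r+1$, a decoder given $p$, $s$ and the encoding returns $p(h+s)\pm\tau$ with probability at least $2/3$.*

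*Define $\tilde p(s)=\mathbb E\,p([s+\sigma\xi])$, where $\xi\sim\mathcal N(0,I_N)$. Then there is a subspace $J\subseteq\mathbb R^N$ with $\dim J\le200k^2B$ such that*
$$|\tilde p(v)-\tilde p(0)|\le 7\tau\|v\|_2\qquad\text{for all }p\in\mathcal P,\ v\perp J,\ \|v\|_\infty\le a .$$

In our applications, $h$ is hidden in the training counts and $s$ is set by the deletions. We take $\tau\approx T^{-1/2}$ and $N$ slightly below $T$. The learner then barely reacts to changes orthogonal to $J$. If $B$ is much smaller than $N$, one such change moves the optimum, which contradicts accuracy.

### 3.3 Theoretical Results

Our main result concerns linear models.

**Theorem 1.** *Let $T$ be sufficiently large and $L=\lceil\log_2T\rceil$. Let $d\ge2L^2+1$, $Q\ge2L^6$, $\alpha\le L^{-70}$ and $n\ge2T$. Consider a $B$-bit scheme for $\mathsf{Lin}(d,Q)$ with an $\alpha$-accurate learner. If it is strongly certified for $T$ single-record requests on moderate streams, then*
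$$B\ge T/L^{73}.$$

The proof uses only the size of the state at the end of training. It remains valid if the scheme later has unlimited memory and keeps every deleted record. At polylogarithmic dimension and precision, it therefore rules out a strong certificate for any accurate method built on weights, gradients, Hessians and class means and covariances.

**Corollary 1.** *Under the parameter conditions of Theorem 1, suppose also that $d,Q,1/\alpha\le L^{O(1)}$ and $n\le T^{O(1)}$. Up to factors $L^{O(1)}$, the optimal memory for moderate streams of $T$ requests is:*

| Certificate | Memory |
|---|---|
| Stepwise, $(0,0)$ | $1$ |
| Adaptive, $(\epsilon,0)$ with $0\le\epsilon\le1$ | $\min\{T,\epsilon^{-2}\}$ |
| Whole-stream, with $\epsilon\le1$ and $\delta\le1/4$ | $T$ |

The dependence on accuracy in Proposition 1(2) is also necessary.

**Theorem 2.** *Let $L=\lceil\log_2(T/\alpha^2)\rceil$ be sufficiently large, with $\alpha\le L^{-5}$, $T\ge L^9$ and $n\ge T/\alpha^2$. Consider a $B$-bit scheme for $\mathsf{Par}(2L^2)$ with an $\alpha$-accurate learner. If it is strongly certified for $T$ requests of any size on moderate streams, then*
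$$B\ge T/(\alpha^2L^{13}).$$

Some tasks avoid this growth. If a learner uses only a few fixed averages of the data, deletion is subtraction, and any number of requests can be certified exactly. This is the summation form of Cao and Yang [2]. Our last result is a converse.

**Theorem 3.** *Let $\ell\in[0,1]$, $2\le|\mathcal Z|<\infty$ and $\eta\in(0,1)$. Consider a $B$-bit scheme with an $\alpha$-accurate learner. Suppose it has a $(1,0)$ whole-stream or a $(0,0)$ adaptive certificate on all streams of at most $T$ requests, with no limit on the fraction deleted. If*
$$T\ge10^6(B+1)^5/\eta^4\qquad\text{and}\qquad n\ge T^2|\mathcal Z|,$$
*then there are a map $\phi:\mathcal Z\to\{-1,0,1\}^B$ and an $(\alpha+\eta)$-accurate learner that sees only the average of $\phi$ over the dataset.*

That learner has all three certificates exactly, for any number of requests, with $O((B+1)\log n)$ bits.

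## 4 Conclusion

Streaming forgetting has a cost that stepwise certificates do not detect. For logistic regression and SVMs, imitating independent retraining over $T$ requests takes nearly linear memory in $T$. So does exact unlearning under adaptive requests. One request takes only polylogarithmic memory.

These results are asymptotic, and the logarithmic exponents are large and unoptimized. The lower bounds use accuracy on every dataset and allow repeated records. They do not cover accuracy only on random data, or datasets promised to have distinct records. It remains open whether Theorem 3 extends to constant $\delta$ and how far its exponent $5$ can be reduced.

## A Appendix

### A.1 Related Work

**Machine unlearning.** Ghazi et al. [7] and Cherapanamjeri et al. [8] study the space needed for exact risk minimization and realizability testing. Radić et al. [9] bound the information that a given learner must memorize. These are the closest lower bounds, and they already apply to one request. In our setting one request is cheap, and the cost comes from the number of releases. Kaplan et al. [10] also consider an observer of many releases. They require differential privacy under continual observation, whereas we compare the releases with retraining.

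**Sketching.** Reductions from streaming algorithms to linear sketches appear in [14–17]. For randomized algorithms they give randomized sketches, which our tasks already have by Proposition 1. Lemma 2 and Theorem 3 give fixed linear statistics, with an error controlled by $T$. The use of colliding states in Theorem 3 follows [14–16]. Asking a randomized algorithm to reproduce a canonical value is related to pseudo-determinism [18].

**Proof ingredients.** Extracting a linear part by combining noise operators is Pisier's idea [19]. The lattice Gaussian estimates are standard [20]. So is the bound on conditional means given a short message [21, 23]. Lemma 3 is a limited-independence version of the rigidity of independent variables studied in [22].

### A.2 Notation

| Notation | Meaning |
|---|---|
| $T,\ B,\ n$ | Number of requests, state size, maximum dataset size |
| $\mathsf A,\ \bar{\mathsf A}$ | The learner, and its average over marker counts |
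| $N$ | Number of record types with hidden counts |
| $h,\ s,\ u=h+s$ | Hidden, known and total count offsets |
| $k,\ \sigma,\ r,\ J$ | Parameters and subspace of Lemma 2 |
| $\beta$-minimizer | A point whose value is within $\beta$ of the minimum |
| $\operatorname{osc}f$ | $\max f-\min f$ |

### A.3 Theoretical Proofs

#### Proof of Proposition 1

We use the $\ell_1$ sampler of [11] in the following form. For $\zeta\in(0,1)$ there is a random linear map on count vectors whose values occupy $\log^{O(1)}(2n|\mathcal Z|/\zeta)$ bits. For every dataset $D$, decoding its image gives a record whose law is within total variation $\zeta$ of $D/|D|$.

*Parts 1 and 2.* Let $\mathsf A$ draw $q=\lceil2\ln|\mathcal W|/\alpha^2\rceil$ independent samplers with $\zeta=\alpha/4$ and minimize the loss on their outputs. Hoeffding's maximal inequality bounds its expected excess risk by $2\zeta+\sqrt{\ln|\mathcal W|/(2q)}\le\alpha$.

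By linearity, the sketches of $D_t$ can be maintained by subtraction. Keeping one group of $q$ sketches proves Part 1. For Part 2, keep $T+1$ independent groups and decode group $t$ only at step $t$. Its randomness is independent of $w_0,\dots,w_{t-1}$ and $F_1,\dots,F_t$. This gives both certificates.

*Part 3.* Let $\mathsf A(D)$ output $w$ with probability proportional to $e^{-\gamma\mathcal L(D,w)}$, where $\gamma=\ln|\mathcal W|/\alpha$. This law minimizes expected loss minus entropy divided by $\gamma$, so $\mathsf A$ is $\alpha$-accurate.

By Hoeffding's inequality, every multiset has a summary of $O(\zeta^{-2}\log|\mathcal W|)$ records that preserves all average losses within $\zeta$. Store such a summary of $D_0$, together with $|D_0|$. Keep the deleted records in a binary counter of summaries, with level $i$ representing $2^i$ records. When two summaries share a level, merge them and summarize again. Each level adds error at most $\zeta$.

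On a moderate stream, subtraction now gives every $\mathcal L(D_t,w)$ within $\zeta(2+\log_2n)$, deterministically. Choose $\zeta$ to make this $\epsilon/(2\gamma)$. Sample from the estimated losses using fresh coins. Given any history, each probability is within a factor $e^{\epsilon}$ of its value under $\mathsf A(D_t)$. ∎

#### Proof of Lemma 1

Simulate the scheme from its initial state. Delete $F$, and then delete the markers in $m$ pairs. After the $j$-th pair, draw a bit $b_j$ with mean $\psi(w)$, where $w$ is the model just published. Output $\hat p=\frac1m\sum_jb_j$.

After the $j$-th pair the dataset is $D+(m-j)E$, whatever the order within each pair. Put $p_j=\mathbb E\,\psi(\mathsf A(D+(m-j)E))$, so that $p=\frac1m\sum_jp_j$.

For a whole-stream certificate, use a fixed order. Under independent retraining the $b_j$ are independent with means $p_j$. Hoeffding's inequality and the certificate give the first bound.

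For an adaptive certificate, delete $z^+$ first in pair $j+1$ if $b_j=1$, and $z^-$ first otherwise. The requests through pair $j$ then carry exactly the information $b_1,\dots,b_{j-1}$. Applying the certificate to $\psi$ and to $1-\psi$ gives
$$\big|\mathbb E[b_j\mid b_1,\dots,b_{j-1}]-p_j\big|\le e^\epsilon-1+\delta .$$
The Azuma–Hoeffding inequality gives the second bound.

For the last claim, note that $m\ge T/5$. Take $\tau=10/\sqrt T$ in the first bound. In the second take $\tau=8/\sqrt T$ and use $e^\epsilon-1+\delta\le2/\sqrt T$. ∎

#### Proof of Lemma 2

Note that $k\ge10$ and $2^{-k}\le\tau/(1024N)$. For $|\rho|\le1$, define
$$U_\rho f(x)=\mathbb E f\big(\rho x+\sqrt{1-\rho^2}\,\xi\big).$$
We use two standard facts [23, Chapter 11]: $U_\rho U_{\rho'}=U_{\rho\rho'}$, and $U_\rho$ multiplies the Hermite component of degree $l$ by $\rho^l$. Write $\|f\|$ for the $L_2$ norm under the standard Gaussian measure.

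**Step 1: a lattice Gaussian.** Let $\gamma_v$ be the density of $\mathcal N(0,v)$. Let $X$ have independent coordinates in $\frac1k\mathbb Z$, with probabilities proportional to $\gamma_1$. Poisson summation gives
$$\Theta_v(b):=\frac1k\sum_{x\in\mathbb Z/k}\gamma_v(x-b)=\sum_{l\in\mathbb Z}e^{-2\pi^2vk^2l^2}\cos(2\pi lkb).$$
Hence $\Theta_v(b)\le\Theta_v(0)$ and $\Theta_v(0)\ge1$. Also $|\Theta_v(b)-1|\le e^{-k^2}$ for $v\ge3/4$. Since $\mathbb Ee^{bX_i}=e^{b^2/2}\Theta_1(b)/\Theta_1(0)$,
$$\mathbb Ee^{\langle b,X\rangle}\le e^{\|b\|_2^2/2}\qquad\text{for all }b\in\mathbb R^N. \tag{1}$$

We have $\gamma_1(x)\gamma_{3/4}(t-x/2)=\gamma_1(t)\gamma_{3/4}(x-t/2)$. Therefore $\frac12X_i+\frac{\sqrt3}2\xi_i$ has density $\gamma_1(t)\,\Theta_{3/4}(t/2)/\Theta_1(0)$. The last ratio lies in $[1-2e^{-k^2},1+e^{-k^2}]$.

Taking second moments shows that $X$ has covariance $\nu I$ with $\nu\ge3/4$. Since $(1+e^{-k^2})^N\le2$, Jensen's inequality also gives
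$$\mathbb E\,\big(U_{1/2}G(X)\big)^2\le2\|G\|^2\qquad\text{for every }G\in L_2. \tag{2}$$

**Step 2: one message for all queries.** For $j\in\{\pm1,\dots,\pm k\}$, put $\rho_j=j/(4k)$ and $h_j=\sigma\rho_jX=jkX$. These are integer vectors, and $\|h_j\|_\infty\le r$ when $\|X\|_\infty\le k$.

Let $M$ consist of $36k$ independent encodings of each $h_j$. If $\|X\|_\infty>k$, let $M$ be all zeros. Thus $M$ has $72k^2B$ bits. Let $R$ collect the shared randomness.

Fix $p\in\mathcal P$ and a real vector $s$ with $\|s\|_\infty\le a$. Put $f(x)=\mathbb E\,p([s+\sigma x])$, where the expectation is over rounding. Rounding commutes with integer shifts, so
$$U_{\rho_j}f(X)=\mathbb E\big[p(h_j+S_j)\mid X\big],\qquad S_j=\big[s+\sigma\sqrt{1-\rho_j^2}\,\xi\big].$$

Decode the $36k$ encodings of $h_j$ at $S_j$, take the median, and clip it to $[0,1]$. Output $0$ if $S_j$ is out of range. By (1) and the Gaussian tail bound, $\|X\|_\infty$ and $\|\xi\|_\infty$ are both at most $k$ except with probability $4Ne^{-k^2/2}\le\tau^2$. When they are, the median has error above $\tau$ with probability at most $e^{-2k}\le\tau^2$.

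The mean squared error is thus at most $3\tau^2$. Average the estimate over $S_j$ and the decoder's coins. By Jensen's inequality, this gives a function $\hat F_j$ of $(M,R)$ with
$$\mathbb E\big(\hat F_j-U_{\rho_j}f(X)\big)^2\le3\tau^2. \tag{3}$$

**Step 3: extracting the linear part.** Let $q_j$ be the Lagrange basis polynomials for the nodes $-k,\dots,k$. Then $q_0'(0)=0$, and for $j\ne0$,
$$|q_j'(0)|=\frac{(k!)^2}{|j|\,(k-j)!\,(k+j)!}\le1 .$$
Put $\lambda_j=4k\,q_j'(0)$. Interpolation is exact up to degree $2k$, so
$$\sum_j|\lambda_j|\le8k^2,\qquad \sum_j\lambda_j\rho_j^{\,l}=\mathbf 1\{l=1\}\quad(0\le l\le2k).$$

The degree-one component of $f$ is $\langle g,\cdot\rangle$, where $g=\mathbb E[\xi f(\xi)]=\sigma\nabla\tilde p(s)$. Set
$$G=\sum_j\lambda_jU_{2\rho_j}f-2\langle g,\cdot\rangle .$$
Its components of degree at most $2k$ vanish. Since $|2\rho_j|\le\frac12$ and $\|f\|\le1$, we get $\|G\|\le8k^24^{-k}\le\tau$. Moreover, $U_{1/2}G=\sum_j\lambda_jU_{\rho_j}f-\langle g,\cdot\rangle$ pointwise. By (2) and (3),
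$$\Big(\mathbb E\Big(\sum_j\lambda_j\hat F_j-\langle g,X\rangle\Big)^2\Big)^{1/2}\le8\sqrt3\,k^2\tau+\sqrt2\,\tau\le14k^2\tau. \tag{4}$$

**Step 4: counting directions.** Let $\hat X=\mathbb E[X\mid M,R]$ and $\Gamma=\mathbb E\hat X\hat X^\top$. Neither depends on $p$ or $s$. Conditional expectation minimizes squared error, so (4) gives
$$g^\top(\nu I-\Gamma)g\le(14k^2\tau)^2. \tag{5}$$

Fix $R$ and a message of conditional probability $\pi$. Let $b$ be the corresponding value of $\hat X$. By Jensen's inequality and (1),
$$e^{\|b\|_2^2}\le\mathbb E\big[e^{\langle b,X\rangle}\mid M,R\big]\le e^{\|b\|_2^2/2}/\pi .$$
Thus $\|b\|_2^2\le2\ln(1/\pi)$. Averaging gives $\operatorname{tr}\Gamma\le2\ln2\cdot72k^2B\le100k^2B$.

Let $J$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $1/2$. Then $\dim J\le200k^2B$. The matrix $\nu I-\Gamma$ is positive semidefinite and is at least $I/4$ on the invariant subspace $J^\perp$. By (5), the projection of $g$ on $J^\perp$ has norm at most $28k^2\tau$.

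Since $\sigma=4k^2$, the projection of $\nabla\tilde p(s)$ on $J^\perp$ has norm at most $7\tau$. Integrating along the segment from $0$ to $v$ proves the lemma. ∎

#### Two auxiliary lemmas

**Lemma 3.** *Let $L\ge8$ and $N\le2^L$. There are $\mathbf c_1,\dots,\mathbf c_N\in\{0,1\}^{2L^2}$ with the following property. For every subspace $J\subseteq\mathbb R^N$ with $\dim J\le N/2$, there are $v\perp J$ and $\omega\in\{0,1\}^{2L^2}$ such that*
$$\|v\|_\infty\le1,\qquad \sum_iv_i(-1)^{\langle\omega,\mathbf c_i\rangle}\ge N/L .$$

*Proof.* Choose distinct $t_i\in\mathbb F_{2^L}$, and let $\mathbf c_i$ be $(1,t_i,\dots,t_i^{2L-1})$ written in an $\mathbb F_2$-basis. By the Vandermonde determinant, any $2L$ of these vectors are linearly independent. For uniform $\omega$, the signs $\chi_i=(-1)^{\langle\omega,\mathbf c_i\rangle}$ are therefore uniform and $2L$-wise independent.

Let $\Pi$ project on $J^\perp$. Then $\mathbb E\langle\Pi\chi,\chi\rangle=\operatorname{tr}\Pi\ge N/2$. Each row of $\Pi$ has norm at most $1$, so Khintchine's inequality gives $\mathbb E(\Pi\chi)_i^{2L}\le(2L-1)!!\le L^L$. Hence
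$$\mathbb E\|\Pi\chi\|_\infty\le(NL^L)^{1/(2L)}\le\sqrt{2L}\le L/2 .$$
Some $\chi$ thus has $\Pi\chi\neq0$ and $\langle\Pi\chi,\chi\rangle\ge(N/L)\|\Pi\chi\|_\infty$. Take $v=\Pi\chi/\|\Pi\chi\|_\infty$. ∎

**Lemma 4.** *Let $P,\beta>0$ and $\Omega=[-P/2,P/2]^d$. Let $f,g$ be convex on $[-1,1]^d$, each with a subgradient in $\Omega$ at every point. Suppose that for every $\theta\in\Omega$, the functions $f-\langle\theta,\cdot\rangle$ and $g-\langle\theta,\cdot\rangle$ have a common $\beta$-minimizer $w_\theta$. Then*
$$\operatorname{osc}(g-f)\le4\sqrt{dP\beta}+2\beta .$$

*Proof.* Let $f^*(\theta)=\max_w(\langle\theta,w\rangle-f(w))$. For $\theta,\theta'\in\Omega$,
$$\langle\theta'-\theta,w_\theta\rangle-\beta\le f^*(\theta')-f^*(\theta)\le\langle\theta'-\theta,w_{\theta'}\rangle+\beta .$$
The same holds for $g^*$. So $H=f^*-g^*$ satisfies
$$H(\theta')-H(\theta)\le\langle\theta'-\theta,w_{\theta'}-w_\theta\rangle+2\beta .$$

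Split a segment of $\Omega$ into $q$ equal steps and add these inequalities. The inner products telescope, giving $\operatorname{osc}_\Omega H\le2dP/q+2q\beta$. Take $q=\lceil\sqrt{dP/\beta}\rceil$.

The subgradient assumption gives $f(w)=\max_{\theta\in\Omega}(\langle\theta,w\rangle-f^*(\theta))$, and likewise for $g$. Hence $g-f$ takes values in $[\min_\Omega H,\max_\Omega H]$. ∎

#### Proof of Theorem 1

By setting unused features to zero, we may assume $d=2L^2+1$. Put
$$N=\lfloor T/L^{70}\rfloor,\qquad a=L^{17},\qquad P=200aNL^6,\qquad \tau=10/\sqrt T .$$
For large $T$, the parameters of Lemma 2 satisfy $k\le2L$ and $2r+1\le a$. Also $dP=O(NL^{25})$.

**The records.** Take $\mathbf c_i$ from Lemma 3. We use
$$z_i=\big(L^4(\mathbf c_i,2L^2),-1\big),\qquad q_j^\pm=(\mathbf e_j,\pm1),\qquad z^\pm=(\mathbf 0,\pm1).$$
The markers $z^\pm$ have constant loss. Each $\ell(\cdot,z_i)$ lies in $[0,5L^6]$ and has subgradients with entries at most $2L^6$ in absolute value.

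On $[-1,1]$ we have $\varphi(t)-\varphi(-t)=-\kappa t$, where $\kappa=1$ for logistic loss and $\kappa=2$ for hinge loss. On the same interval, the slope of $\varphi(t)+\varphi(-t)$ is at most $\tanh(1/2)<0.47$ in absolute value.

Let $u,b$ be integer vectors with $\|u\|_\infty\le2a$ and $\|b\|_\infty\le P/2$. Let $D(u,b)$ contain $2a+u_i$ copies of $z_i$, $P\pm b_j$ copies of $q_j^\pm$, and $T$ copies of $z^+$. Up to an additive constant, its total loss is $f_u(w)-\kappa\langle b,w\rangle$, where
$$f_u(w)=\sum_i(2a+u_i)\,\ell(w,z_i)+P\sum_j\big(\varphi(w_j)+\varphi(-w_j)\big).$$
For real $u$ with $\|u\|_\infty\le a$, the function $f_u$ is convex. It has subgradients with entries at most $6aNL^6+0.47P=P/2$ in absolute value.

**Applying linearization.** Let $\bar w_b(u)=\mathbb E\,\bar{\mathsf A}(D(u,b))$. For integer $u$ outside the stated range, let $\bar w_b(u)$ be any minimizer of $f_u-\kappa\langle b,\cdot\rangle$. Let $\mathcal P$ contain the functions $u\mapsto(1+\bar w_b(u)_j)/2$ for all $b$ and $j$.

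Encode $h$ by the scheme's state after training on:

- $4a+h_i$ copies of each $z_i$;
- $3P/2$ copies of each $q_j^\pm$;
- $T$ copies of $z^+$, and the markers $mE$.

Given $s$ and $b$, delete $2a-s_i$ copies of $z_i$ and $P/2\mp b_j$ copies of $q_j^\pm$, one record at a time. These requests do not depend on $h$, and they leave $D(h+s,b)+mE$.

The first two groups contain $O(NL^{25})\le T/2$ records. So the training set has at most $2T$ records, and the full stream, including the markers, has at most $T$ requests. At least $T$ records remain, so the stream is moderate.

Lemma 1 now supplies the decoder required by Lemma 2. Let $J$ be the resulting subspace, enlarged by the all-ones vector. Then $\dim J\le800L^2B+1$. It suffices to show $\dim J>N/2$, since this gives $B\ge T/L^{73}$ for large $T$. Suppose instead that $\dim J\le N/2$, and take $v,\omega$ from Lemma 3.

**The direction $v$ changes the loss.** Put $\Delta(w)=\sum_iv_i\,\ell(w,z_i)$. For integers $0\le t\le2L^2$,
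$$(-1)^t=\sum_{l=-1}^{2L^2-1}\mu_l\,(t-l)_+,$$
where $\mu_{-1}=1$, $\mu_0=-3$, and $\mu_l=4(-1)^{l+1}$ for $l\ge1$. Thus $\sum_l|\mu_l|=8L^2$.

Let $w^{(l)}=(\omega,-l/(2L^2))\in[-1,1]^d$. Both losses satisfy $|\varphi(-t)-t_+|\le1$. So $\ell(w^{(l)},z_i)$ is within $1$ of $L^4(\langle\omega,\mathbf c_i\rangle-l)_+$. Therefore
$$\sum_l\mu_l\,\Delta(w^{(l)})\ge L^3N-8L^2N,$$
and $\max|\Delta|\ge N$ for $L\ge16$. Since $v\perp\mathbf 1$, we have $\Delta(0)=0$. Hence
$$\operatorname{osc}(f_{av}-f_0)=a\operatorname{osc}\Delta\ge NL^{17}. \tag{6}$$

**The learner does not react to $v$.** By accuracy and convexity, $\bar w_b(u)$ is a $2\alpha T$-minimizer of $f_u-\kappa\langle b,\cdot\rangle$. Outside the stated range this holds by definition.

For $s\in\{0,av\}$, put $\tilde w_b(s)=\mathbb E\,\bar w_b([s+\sigma\xi])$. We have
$$|f_u-f_s|\le5L^6\|u-s\|_1,\qquad \mathbb E\big\|[s+\sigma\xi]-s\big\|_1\le N(\sigma+1).$$
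By convexity of $f_s$, the point $\tilde w_b(s)$ minimizes $f_s-\kappa\langle b,\cdot\rangle$ up to
$$2\alpha T+10L^6N(\sigma+1)=O(NL^8).$$

Lemma 2 gives
$$\|\tilde w_b(av)-\tilde w_b(0)\|_\infty\le14\tau a\sqrt N\le140L^{-18}.$$
Both tilted functions are $2dP$-Lipschitz in $\ell_\infty$. So exchanging these two points changes their values by $O(NL^7)$, and $\tilde w_b(0)$ is an $O(NL^8)$-minimizer of both.

Every $\theta\in[-P/2,P/2]^d$ is within $\ell_\infty$-distance $1$ of some allowed $\kappa b$. Replacing $\kappa b$ by $\theta$ adds at most $2d$ to the error. Lemma 4 therefore applies with $\beta=O(NL^8)$, and gives
$$\operatorname{osc}(f_{av}-f_0)=O\big(\sqrt{NL^{25}\cdot NL^8}\big)=O(NL^{16.5}).$$
This contradicts (6) for large $T$. ∎

#### Proof of Corollary 1

Restrict $w$ to a grid of spacing at most $\alpha/(2dQ)$ and divide the loss by $1+dQ$. Apply Proposition 1 with accuracy $\alpha/(2+2dQ)$. Here $\Lambda=L^{O(1)}$, which gives all three upper bounds.

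The whole-stream lower bound is Theorem 1. For the adaptive lower bound, apply Theorem 1 with $\min\{T,\lfloor\epsilon^{-2}\rfloor\}$ in place of $T$. In the remaining cases the claimed bound is a constant. It holds because a scheme with no state cannot follow a learner that is accurate on datasets with opposite labels. ∎

#### Proof of Theorem 2

Put $a=\alpha L^5\le1$, $\tau=10/\sqrt T$ and $N=\lfloor T/(10^5a^2)\rfloor$. Then $N\le2^L$, $T=O(N)$ and $k\le2L$. Let $K=2r+2=O(L^3)$, take $\mathbf c_i$ from Lemma 3, and use the markers $(\mathbf 0,\pm1)$.

Encode $h$ by training on $2K+h_i$ copies of $(\mathbf c_i,+1)$, $K$ copies of $(\mathbf c_i,-1)$, and $mE$. Add $2KN+T$ marker pairs that are never deleted. The training set has $O(NL^3)\le n$ records.

Given $s$, one request deletes $K-s_i$ copies of each $(\mathbf c_i,+1)$. The resulting stream is moderate. Identify a model with its prediction vector $\chi\in\{\pm1\}^N$. Each marker pair has constant total loss. So with $u=h+s$, the total loss is $-\frac12\langle u,\chi\rangle$ plus a term independent of $\chi$.

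For $\|u\|_\infty\le K$, let $\chi(u)$ be the output of $\bar{\mathsf A}$ on this remaining dataset. For other $u$, let it maximize $\langle u,\chi\rangle$. Put $\|u\|_*=\max_\chi\langle u,\chi\rangle$. Accuracy gives
$$\mathbb E\langle u,\chi(u)\rangle\ge\|u\|_*-O(\alpha NL^3).$$

Apply Lemmas 1 and 2 to all functions $u\mapsto\mathbb E\,\psi(\chi(u))$ with $\psi$ valued in $[0,1]$. Suppose $\dim J\le N/2$. Lemma 3 gives $v\perp J$ with $\|v\|_\infty\le1$ and $\|v\|_*\ge N/L$.

Let $s=\pm av$ and $e=[s+\sigma\xi]-s$. The coordinates of $e$ are independent, centered and $O(\sigma)$-subgaussian. There are at most $2^{2L^2+1}$ models, so $\mathbb E\|e\|_*=O(L^3\sqrt N)$. Consequently,
$$\mathbb E\langle s,\chi(s+e)\rangle\ge a\|v\|_*-O(\alpha NL^3)-O(L^3\sqrt N)=(1-o(1))\,a\|v\|_* .$$
The last step uses $a=\alpha L^5$ and $a\sqrt N=\Theta(\sqrt T)=\Omega(L^{4.5})$.

Take $\psi(\chi)=\frac12(1+\langle v,\chi\rangle/\|v\|_*)$. Then $\tilde p(av)-\tilde p(-av)=1-o(1)$. But Lemma 2 bounds this difference by $14\tau a\sqrt N<1/2$.

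Hence $800L^2B>N/2$, which proves the theorem for large $L$. ∎

#### Proof of Theorem 3

Put $K=\lceil20(B+1)^2/\eta\rceil$ and $\tau=\sqrt{2(B+1)/m}$. The assumption on $T$ gives $4K\tau\le\eta/2$ and $2K+2\le T$.

Call an integer vector $u\in\mathbb Z^{\mathcal Z}$ *admissible* if it is nonzero and has entries in $[0,2K]$. Let $\nu(u)$ be the law of $\bar{\mathsf A}(Tu)$. Call $v\in\mathbb Z^{\mathcal Z}$ a *period* if $\nu(u)$ and $\nu(u+v)$ are within total variation $2\tau$ whenever $u$ and $u+v$ are admissible. The negative of a period is a period.

**Any $B+1$ record types support a nonzero period with entries in $\{-1,0,1\}$.** For each 0–1 vector $h$ supported on those types, train on $T(2K\mathbf 1+h)+mE$. These datasets have at most $n$ records. Use the same randomness in all $2^{B+1}$ runs.

Two of the states always coincide. So some fixed pair $h\ne h'$ has equal states with probability at least $2\cdot4^{-(B+1)}$. Put $v=h'-h$.

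Let $u$ and $u+v$ be admissible. The same deletion $F=T(2K\mathbf 1+h-u)$ leaves $Tu+mE$ in one run and $T(u+v)+mE$ in the other. Apply Lemma 1 to both runs, with the same $\psi$ and the same coins. Each estimate has error above $\tau$ with probability at most
$$2e^{1-4(B+1)}<4^{-(B+1)}.$$
With positive probability, the two estimates coincide and both are within $\tau$. Their targets therefore differ by at most $2\tau$. Since $u$ and $\psi$ were arbitrary, $v$ is a period.

**The features.** Let $Z_0\subseteq\mathcal Z$ be a maximal set that supports no nonzero period with entries in $\{-1,0,1\}$. Then $b:=|Z_0|\le B$.

By maximality, each $z\notin Z_0$ has a vector $\phi(z)\in\{-1,0,1\}^{Z_0}$ such that $\mathbf e_z-\phi(z)$ is a period. For $z\in Z_0$, put $\phi(z)=\mathbf e_z$. Extend $\phi$ linearly.

**The learner.** Fix a possible average $\mu$ of $\phi$. The distributions $\pi$ on $\mathcal Z$ with $\phi(\pi)=\mu$ form a polytope. Each vertex has at most $b+1$ nonzero entries. Fix one vertex $\pi_0$. For integer vectors $q$, define
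$$u(q)=q-\phi(q)+\lceil K\mu\rceil+2(b+1)\mathbf 1_{Z_0}.$$
On input $\mu$, the new learner samples from $\nu(u(\lfloor K\pi_0\rfloor))$.

Let $\pi_1$ be any vertex. Follow $\lfloor K\pi\rfloor$ as $\pi$ moves along the segment from $\pi_0$ to $\pi_1$, making simultaneous changes one at a time. This gives a lattice path of at most $2K$ unit steps. Each point $q$ of the path is nonnegative and satisfies $\|q-K\pi\|_1\le2(b+1)$ for some $\pi$ on the segment.

It follows that $\|\phi(q)-K\mu\|_\infty\le2(b+1)$. So $u(q)-q$ is supported on $Z_0$ and has entries in $[0,4b+5]$. Thus $u(q)\ge0$ and
$$\|u(q)-K\pi\|_1\le4(b+1)^2<K, \tag{7}$$
which makes $u(q)$ admissible.

Each step changes $u(q)$ by a period $\pm(\mathbf e_z-\phi(z))$. The laws at the two ends of the path are therefore within total variation $4K\tau\le\eta/2$.

The law at the final point is a mixture of runs of $\mathsf A$. By (7), and since there are at most $T$ added markers, each dataset in this mixture has empirical distribution within $\ell_1$-distance $10(b+1)^2/K\le\eta/2$ of $\pi_1$. That law thus has excess risk at most $\alpha+\eta/2$ on $\pi_1$. Hence the new learner has excess risk at most $\alpha+\eta$ on every vertex.

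The expected excess risk of a fixed law is convex in $\pi$. So the bound holds on the whole polytope, and hence on every dataset whose feature average is $\mu$. Padding $\phi$ with zero coordinates gives exactly $B$ features. ∎
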